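# On the Kinks that Survive Subhessian-Preserving Approximation

Claude

*Autonomous unpublished manuscript*

We study uniform approximations of a function on $\mathbb{R}^n$ whose subhessians are, up to $\varepsilon$, subhessians of that function at nearby points. Consider a finite minimum of $C^2$ functions with affinely independent active gradients, and let $1\le k\le n-1$. On bounded open sets we determine the least $(n-k)$-dimensional measure, as $\varepsilon\downarrow0$, of the set where such an approximation has a superdifferential of dimension at least $k$. For $n\ge3$ we give a minimum of $n-1$ quadratics for which, in the limit, none of this measure can be removed for any $k\le n-2$. This is sharp: for $n\ge2$, every continuous function has, on bounded open sets, locally para-concave approximations of this kind whose superdifferentials have dimension at most $n-2$.

2020 Mathematics Subject Classification: 49J52, 49L25, 26B25, 35D40

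## 1. Introduction

In this paper we ask how much smoothness a regularization can produce if it has to respect all subhessians. The model is the infimal convolution
$$f_\lambda(x):=\inf_y\Big\{f(y)+\frac1{2\lambda}\|x-y\|^2\Big\}$$
of a lower semi-continuous, prox-bounded function. For small $\lambda>0$ its subjets satisfy (see [3, Appendix])
$$(p,Q)\in\partial^{2,-}f_\lambda(x)\quad\Rightarrow\quad(p,Q)\in\partial^{2,-}f(x-\lambda p).\tag{1}$$
The function $f_\lambda$ is para-concave, but it usually has kinks. The Lasry–Lions envelope $f_{\lambda|\mu}:=-(-f_{\lambda+\mu})_\mu$ is $C^{1,1}$ [11], and Eberhard, Sivakumaran and Wenczel [5, Theorem 6.3] extended (1) to it. For small $\lambda+\mu$,
$$(p,Q)\in\partial^{2,-}f_{\lambda|\mu}(x),\ \ I+\mu Q>0\quad\Rightarrow\quad\big(p,Q(I+\mu Q)^{-1}\big)\in\partial^{2,-}f(x-\lambda p).\tag{2}$$
This says nothing about Hessians with the eigenvalue $-1/\mu$, which arise where a kink has been rounded. One may hope for a regularization that needs no such exception and is differentiable, or at least has fewer or milder kinks than $f_\lambda$. We find the limits of any such improvement.

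Approximation under a one-sided constraint on the Hessian has a long history. Convex constraints with constant coefficients are preserved by mollification, and [9] gives a general theory of the convex case. Smoothings of finite minima that preserve para-concavity are studied in [10]. For nonconvex constraints, Bungart [2] and Słodkowski [16] obtained piecewise smooth approximations, while Diederich and Fornæss [4] and Słodkowski [16] showed that smooth ones need not exist. More recently, Mooney and Savin [12] found a para-concave solution of the special Lagrangian equation whose gradient jumps across a saddle surface. The effect of such kinks on a transform related to the Lasry–Lions envelope is examined in [7, 13]. To our knowledge, earlier work does not determine which singularities every approximation must retain, or how large their set must be.

We call $g$ an *$\varepsilon$-faithful* approximation of $f$ if $|g-f|\le\varepsilon$ and, for every subhessian $Q$ of $g$ at a point $x$, the matrix $Q-\varepsilon I$ is a subhessian of $f$ at some point within $\varepsilon$ of $x$. This asks much less of the subhessians than (1) does. For locally para-concave $g$, let $\Sigma_k(g)$ be the set where the superdifferential has dimension at least $k$.

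Let $f$ be a finite minimum of $C^2$ functions whose active gradients are affinely independent at each point. Where exactly $k+1$ functions are active, restrict their Hessians to the tangent space of the manifold on which they agree. We call the point *rigid* if none of these $k+1$ forms dominates a convex combination of the others, and we write $R_k(f)$ for the set of rigid points. Our main result, Theorem 5.1, states that for bounded open $U$ and $1\le k\le n-1$,
$$\lim_{\varepsilon\downarrow0}\ \inf\big\{\mathcal H^{n-k}(\Sigma_k(g))\mid g\text{ is an $\varepsilon$-faithful approximation of $f$ on }U\big\}=\mathcal H^{n-k}(R_k(f)\cap U).$$
For $k=1$ this says that exactly the saddle-shaped part of a crease survives.

For $n\ge3$, all kinks of the function
$$f(x,z)=\min_{0\le i\le n-2}\Big\{z_i+\frac12\langle a_i,x\rangle^2\Big\},\qquad x\in\mathbb R^2,\ z\in\mathbb R^{n-2},\ z_0:=0,\tag{3}$$
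are rigid when the $a_i$ are pairwise non-parallel unit vectors. So no faithful regularization can improve on $f$ itself in any of the orders $k=1,\dots,n-2$. In the other direction, Theorem 6.2 shows that for $n\ge2$ kinks of orders $n-1$ and $n$ can be avoided for every continuous function.

The main difficulty is to find a *single* point at which $g$ has $k+1$ affinely independent supergradients. We solve a coupled system of $k+1$ obstacle problems for proximal hulls. A minimum principle shows that each contact set supplies one supergradient, and a sharp measure estimate forces the contact sets to overlap on almost all of a ball.

## 2. Preliminaries

In this section we fix notation and recall some standard facts. We write $\mathcal S(n)$ for the symmetric matrices, with the trace inner product and the order defined by the positive semidefinite cone $\mathcal P(n)$. Lebesgue measure is $|\cdot|$ and Hausdorff measure is $\mathcal H^m$. We use Aleksandrov's theorem, the area formula and the Vitali covering theorem for Radon measures, for which see [6].

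The subjet $\partial^{2,-}f(x)$ consists of the pairs $(\nabla\varphi(x),\nabla^2\varphi(x))$ with $\varphi\in C^2$ and $f-\varphi$ locally minimal at $x$. The matrices that occur are the *subhessians* of $f$ at $x$, and we denote their set by $\mathcal Qf(x)$. Clearly $\mathcal Qf(x)-\mathcal P(n)\subseteq\mathcal Qf(x)$. Superhessians are defined using local maxima.

**Definition 2.1.** Let $f:\mathbb R^n\to\mathbb R$ be continuous and $U\subseteq\mathbb R^n$ open. A lower semi-continuous $g:U\to\mathbb R$ is an *$\varepsilon$-faithful approximation of $f$ on $U$* if

1. $|g-f|\le\varepsilon$ on $U$, and
2. for all $x\in U$ and $Q\in\mathcal Qg(x)$ there is $y$ with $\|y-x\|\le\varepsilon$ and $Q-\varepsilon I\in\mathcal Qf(y)$.

If $f$ is also prox-bounded and $U$ is bounded, then (1) shows that $f_\lambda$ is $\varepsilon$-faithful for small $\lambda$.

**Remark 2.2.** We impose no condition on gradients, since $-|x|$ would then already obstruct $C^1$ approximation. The same function shows that the first-order formula in [5, Theorem 6.3(4)] cannot be an equality in general. Its envelopes are even and so have derivative $0$ at the origin, where its limiting subdifferential is $\{-1,1\}$. We make no use of that formula.

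A function $g$ is *locally para-concave* if, near each point, $g-c\|\cdot\|^2$ is concave for some $c$. Its superdifferential $\partial^+g(x)$ is then a nonempty compact convex set. We call $\dim\partial^+g(x)$ the *order* of the kink at $x$ and put
$$\Sigma_k(g):=\{x\mid\dim\partial^+g(x)\ge k\}.$$
This set is countably $\mathcal H^{n-k}$-rectifiable [1], so $\mathcal H^{n-k}$ is the natural measure of its size. The next lemma is well known, and we prove it in the appendix.

**Lemma 2.3.** *Let $g$ be finite and lower semi-continuous on an open convex set. If all its subhessians satisfy $Q\le B$, then $g-\frac12\langle B\cdot,\cdot\rangle$ is concave.*

**Lemma 2.4.** *Let $g=\min_su_s$, where $s$ ranges over a compact set and $u_s,\nabla u_s,\nabla^2u_s$ are continuous in $(s,x)$. Then $g$ is locally para-concave and $\partial^+g(x)$ is the convex hull of the gradients of the functions active at $x$. Moreover $Q\le\nabla^2u_s(x)$ for every $Q\in\mathcal Qg(x)$ and every active $u_s$.*

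The first two assertions are [14, Theorems 10.31 and 10.33], and the last is immediate. We also use Finsler's lemma: if $N\in\mathcal P(n)$ and $A$ is negative definite on $\ker N$, then $A-LN<0$ for all large $L$.

**Definition 2.5.**

1. Quadratic forms $A_0,\dots,A_k$ are a *rigid family* if there are no index $i$ and convex weights $\beta_j$, $j\ne i$, with $\sum_{j\ne i}\beta_jA_j\le A_i$.
2. A minimum $f$ of finitely many $u_i\in C^2(\mathbb R^n)$ is a *transversal minimum* if, for every $y$, the gradients $\nabla u_i(y)$ with $i\in J(y):=\{i\mid u_i(y)=f(y)\}$ are affinely independent.
3. For such $f$ and $1\le k\le n-1$, let $M_k$ be the set where $J(y)$ has exactly $k+1$ elements. It is a $C^2$ manifold of dimension $n-k$. We let $R_k(f)$ be the set of $y\in M_k$ at which the restrictions of $\nabla^2u_i(y)$, $i\in J(y)$, to $T_yM_k$ are a rigid family.

The set $R_k(f)$ is open in $M_k$. Bounded subsets of $M_k$ have finite $\mathcal H^{n-k}$-measure, and $\Sigma_k(f)$ differs from $M_k$ by an $\mathcal H^{n-k}$-null set.

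## 3. The Contact Set of a Proximal Hull

In this section we prove the measure estimate. It is a form of the sliding paraboloid argument behind the Aleksandrov–Bakelman–Pucci estimate and Jensen's lemma (see [3, 15]). We need it with constant one, and with a hypothesis on the hull rather than on the obstacle.

Let $Y\subseteq D\subseteq\mathbb R^m$ be compact convex sets with interior points. Let $E>0$ and put $\|x\|_E^2:=\langle Ex,x\rangle$. For $\theta\in C(D)$ and $x\in D$ define
$$\Gamma_E\theta(x):=\min_{y\in Y}\Big\{\max_{x'\in D}\big\{\theta(x')-\tfrac12\|x'-y\|_E^2\big\}+\tfrac12\|x-y\|_E^2\Big\}.$$
Then $\Gamma_E$ is nonexpansive on $C(D)$ and $\Gamma_E\theta\ge\theta$. At each point, $\Gamma_E\theta$ is touched from above by a quadratic with Hessian $E$. The *contact set* $C$ consists of the points that maximize $\theta-\frac12\|\cdot-y\|_E^2$ over $D$ for some $y\in Y$. It is compact, and $\Gamma_E\theta=\theta$ on $C$.

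**Lemma 3.1.** *Suppose $C\subseteq\operatorname{int}D$. Suppose also that $\operatorname{tr}(E^{-1}H)\ge0$ whenever a quadratic with Hessian $H\le E$ touches $\Gamma_E\theta$ locally from above at a point of $C$. Then $|C|\ge|Y|$.*

**Proof.** After a linear change of variables we may take $E=I$. The function
$$\Phi(y):=\max_{x\in D}\{\theta(x)-\tfrac12\|x\|^2+\langle x,y\rangle\}$$
is convex, and
$$\Gamma_I\theta(x)=\tfrac12\|x\|^2+\min_{y\in Y}\{\Phi(y)-\langle x,y\rangle\}.\tag{4}$$
Let $Y'$ be the set of points of $\operatorname{int}Y$ where $\Phi$ is twice differentiable, so that $|Y'|=|Y|$. Take $y\in Y'$. Then $x:=\nabla\Phi(y)\in C$, and $y$ attains the minimum in (4).

For $\gamma>0$ put $X:=\nabla^2\Phi(y)+\gamma I$. Using the competitor $y+X^{-1}h$ in (4), we find for small $h$ that
$$\Gamma_I\theta(x+h)\le\Gamma_I\theta(x)+\langle x-y,h\rangle+\tfrac12\langle(I-X^{-1})h,h\rangle.$$
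Hence $\operatorname{tr}X^{-1}\le m$, and the arithmetic–geometric mean inequality gives $\det X\ge1$. Letting $\gamma\downarrow0$ we get $\det\nabla^2\Phi(y)\ge1$.

In particular $y$ is the only minimizer of $\Phi-\langle x,\cdot\rangle$, so $\nabla\Phi$ is injective on $Y'$. As $\nabla\Phi$ is differentiable relative to $Y'$, this set splits into countably many measurable pieces on which $\nabla\Phi$ is Lipschitz. The area formula gives $|C|\ge\int_{Y'}\det\nabla^2\Phi\ge|Y|$. □

## 4. Approximations of a Minimum of Quadratics

In this section we treat the model to which every rigid point will be reduced. Let $n=m+k$ with $m,k\ge1$. Let $p_0,\dots,p_k$ be the vertices of a simplex $S\subseteq\mathbb R^k$ with $0\in\operatorname{int}S$, and let $A_0,\dots,A_k\in\mathcal S(m)$ be a rigid family. Put $q_i(x):=\frac12\langle A_ix,x\rangle$ and
$$f_0(x,z):=\min_{0\le i\le k}\{\langle p_i,z\rangle+q_i(x)\},\qquad(x,z)\in\mathbb R^m\times\mathbb R^k.$$
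Let $Y$ and $D$ be the closed balls of radii $1$ and $2$ about $0\in\mathbb R^m$. Let $Z:=[-1,1]^{k+1}$, let $\Delta$ be the simplex spanned by the unit vectors $e_0,\dots,e_k$ of $\mathbb R^{k+1}$, and let $\mathbf 1:=\sum_ie_i$. The equations
$$t_i=\langle p_i,z\rangle+q_i(x)+c,\qquad i=0,\dots,k,$$
determine smooth functions $z=z(x,t)$ and $c=c(x,t)$, affine in $t$. If $\sum_i\beta_i=1$ and $s=\sum_i\beta_ip_i$, then
$$\langle s,z(x,t)\rangle+c(x,t)=\sum_i\beta_i\big(t_i-q_i(x)\big).\tag{5}$$
Fix an open ball $W$ about $0\in\mathbb R^n$, of radius $R\ge1$, that contains $(x,z(x,t))$ for all $(x,t)\in D\times Z$.

We call a lower semi-continuous $g:W\to\mathbb R$ *normalized* if

- (N1) each subhessian of $g$ is at most $A_l\oplus0$ for some $l$, and
- (N2) all supergradients of the functions $g(x,\cdot)$ lie in $S$.

By Lemma 2.3, (N1) makes $g(x,z)-\Lambda\|x\|^2$ concave for some $\Lambda$. So $g$ is continuous, and concave in $z$. For normalized $g$ put
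$$G(x,t):=g(x,z(x,t))+c(x,t).$$
This function is concave in $t$ and satisfies $G(x,t+a\mathbf 1)=G(x,t)+a$. By (5),
$$\beta\in\partial_t^+G(x,t)\iff\sum_i\beta_i=1\ \text{ and }\ \sum_i\beta_ip_i\in\partial_z^+g(x,z(x,t)).\tag{6}$$
Thus $\partial^+_tG\subseteq\Delta$, and $G$ is nondecreasing in each $t_i$ on $D\times Z$.

The first half of the next proof is the usual penalization for restricting a viscosity inequality to a submanifold (compare [8]).

**Lemma 4.1.** *Let $g$ be normalized. Let $\varphi=(\varphi_0,\dots,\varphi_k)$ be $C^2$ near $\bar x\in\operatorname{int}D$, with $\varphi(\bar x)\in\operatorname{int}Z$. Suppose $G(x,\varphi(x))$ has a local minimum at $\bar x$, and fix an index $i$. Then there are an index $l$ and a point $\beta\in\partial_t^+G(\bar x,\varphi(\bar x))$, maximizing $\beta_i$ over that set, such that*
$$\sum_j\beta_j\big(A_j-\nabla^2\varphi_j(\bar x)\big)\le A_l.\tag{7}$$

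**Proof.** We first ignore the maximality of $\beta_i$. Put $\zeta(x):=z(x,\varphi(x))$ and $\sigma(x):=c(x,\varphi(x))$. Let $(x_L,z_L)$ minimize
$$g(x,z)+\sigma(x)+\|x-\bar x\|^4+\tfrac L2\|z-\zeta(x)\|^2$$
over a small closed ball about $(\bar x,\zeta(\bar x))$. These points tend to the centre as $L\to\infty$. For large $L$ the concave function $g(x_L,\cdot)$ is touched from below at $z_L$ by a smooth function, so it has the gradient $s_L:=L(\zeta(x_L)-z_L)\in S$ there.

Apply (N1) at $(x_L,z_L)$ and evaluate on the vectors $(h,\nabla\zeta(x_L)h)$. For some $l$ this gives
$$-\nabla^2\big(\sigma+\langle s_L,\zeta\rangle+\|\cdot-\bar x\|^4\big)(x_L)\le A_l.$$
Along a subsequence, $l$ is constant and $s_L\to s\in\partial_z^+g(\bar x,\zeta(\bar x))$. By (5) and (6), the barycentric coordinates $\beta$ of $s$ lie in $\partial_t^+G(\bar x,\varphi(\bar x))$ and satisfy (7).

To obtain maximality, let $x_\gamma$ minimize $G(x,\varphi(x)-\gamma e_i)+\|x-\bar x\|^4$ over a small closed ball about $\bar x$. Then $x_\gamma\to\bar x$ as $\gamma\downarrow0$. Apply the first part at $x_\gamma$ to $\varphi-\gamma e_i+\|\cdot-\bar x\|^4\mathbf 1$. We get $\beta^\gamma\in\partial^+_tG(x_\gamma,\varphi(x_\gamma)-\gamma e_i)$ satisfying (7), for some $l$, up to an error that tends to zero. For any $\beta'\in\partial_t^+G(\bar x,\varphi(\bar x))$,
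$$\begin{aligned}G(\bar x,\varphi(\bar x))\le G(x_\gamma,\varphi(x_\gamma))&\le G(x_\gamma,\varphi(x_\gamma)-\gamma e_i)+\gamma\beta_i^\gamma\\&\le G(\bar x,\varphi(\bar x)-\gamma e_i)+\gamma\beta_i^\gamma\\&\le G(\bar x,\varphi(\bar x))+\gamma(\beta_i^\gamma-\beta_i').\end{aligned}$$
So $\beta_i^\gamma\ge\beta_i'$, and any cluster point of $\beta^\gamma$ has the required properties. □

**Proposition 4.2.** *Let $g_\nu:2W\to\mathbb R$ be lower semi-continuous and converge uniformly to $f_0$. Suppose each subhessian of $g_\nu$ is at most $(A_l\oplus0)+\varepsilon_\nu I$ for some $l$, where $\varepsilon_\nu\to0$. Then there are compact sets $C^\nu\subseteq\mathbb R^m$ with $|Y\setminus C^\nu|\to0$ such that for every $x\in C^\nu$ there is $z$ with $\|z\|\le R$ and $(x,z)\in\Sigma_k(g_\nu)$.*

**Proof.** *Part 1: normalization.* Subtracting $\frac{\varepsilon_\nu}2\|\cdot\|^2$, we may assume (N1) on $2W$. If $s$ is a supergradient in $z$ at a point of $W$ and $\|h\|=1$, then
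$$\langle s,h\rangle\ge g_\nu(x,z+h)-g_\nu(x,z)\ge\min_i\langle p_i,h\rangle-2\sup|g_\nu-f_0|.$$
So $\operatorname{dist}(s,S)\to0$ uniformly. Since $0\in\operatorname{int}S$, there are $\lambda_\nu\le1$ tending to $1$ such that $g_\nu(x,\lambda_\nu z)$ is normalized. These changes preserve the convergence to $f_0$, and it suffices to prove the conclusion for the new functions. We therefore consider a normalized $g=g_\nu$ with $|g-f_0|\le\delta$, where $\delta=\delta_\nu\to0$. Then $|G(x,t)-\min_it_i|\le\delta$.

On $D\times\Delta$ define the continuous function
$$\Psi(x,\beta):=\max_{t\in Z}\{G(x,t)-\langle\beta,t\rangle\}.$$
We have $|\Psi|\le\delta$. For $t\in\operatorname{int}Z$,
$$G(x,t)\le\langle\beta,t\rangle+\Psi(x,\beta),\quad\text{with equality if and only if }\beta\in\partial_t^+G(x,t).\tag{8}$$

*Part 2: choice of constants.* By rigidity, the compact set $\operatorname{conv}\{A_j-A_i\mid j\ne i\}$ does not meet $-\mathcal P(m)$. Strict separation gives $P_i\in\mathcal P(m)$ with $\langle P_i,A_j-A_i\rangle>0$ for all $j\ne i$, and after a small perturbation $P_i>0$. Put
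$$E_i:=\eta P_i^{-1},\qquad\Delta_i:=\{\beta\in\Delta\mid\beta_i\ge2/3\}.$$
The sets $\Delta_i$ are pairwise disjoint. Fix $\eta>0$, independent of $\nu$, so small that $E_i\le I$ for all $i$ and
$$\langle P_i,A_j-E_j-A_i\rangle\ge0\quad\text{for }j\ne i,\tag{9}$$
$$\beta\in\Delta\ \text{ and }\ \sum_j\beta_j(A_j-E_j)\le A_l\quad\Rightarrow\quad\beta\in\Delta_l.\tag{10}$$
To see that (10) can be arranged, pair its hypothesis with $P_l$. This gives $\sum_{j\ne l}\beta_j\langle P_l,A_j-A_l\rangle=O(\eta)$, so $1-\beta_l=O(\eta)$.

*Part 3: the coupled obstacle problem.* For $t=(t_0,\dots,t_k)\in C(D)^{k+1}$ put
$$\theta_i[t](x):=\max_{\beta\in\Delta_i}\frac{-\Psi(x,\beta)-\sum_{j\ne i}\beta_jt_j(x)}{\beta_i}.$$
Since $(1-\beta_i)/\beta_i\le\frac12$ on $\Delta_i$, the map $t\mapsto(\Gamma_{E_i}\theta_i[t])_i$ is a contraction in the supremum norm. Let $t$ be its fixed point and write $\theta_i:=\theta_i[t]$. The inequalities $t_i\ge\theta_i$ say that
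$$\langle\beta,t(x)\rangle+\Psi(x,\beta)\ge0\quad\text{for all }x\in D\text{ and }\beta\in\Delta_0\cup\dots\cup\Delta_k.\tag{11}$$
Taking $\beta=e_i$ gives $t_i\ge\theta_i\ge-\delta$ for all $i$. This in turn gives $\theta_i\le2\delta$. Consequently
$$-\delta\le t_i(x)-\tfrac12\min_{y\in Y}\|x-y\|_{E_i}^2\le2\delta.$$
For small $\delta$ it follows that $t$ takes values in $\operatorname{int}Z$ and that $G(x,t(x))>0$ on $\partial D$.

*Part 4: a minimum principle.* We claim that
$$G(x,t(x))\ge0\quad\text{for all }x\in D.\tag{12}$$
Otherwise there is a negative minimum at some $\bar x\in\operatorname{int}D$. Let $\varphi_j$ be a quadratic with Hessian $E_j$ that touches $t_j$ from above at $\bar x$. As $G$ is monotone in $t$, the function $G(x,\varphi(x))$ has a local minimum at $\bar x$. Lemma 4.1 and (10) give $\beta\in\partial_t^+G(\bar x,t(\bar x))\cap\Delta_l$ for some $l$. Then (8) and (11) give $G(\bar x,t(\bar x))\ge0$, a contradiction.

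*Part 5: the contact sets.* Let $C_i$ be the contact set of $\Gamma_{E_i}\theta_i$. Each of its points satisfies $\|x-y\|_{E_i}^2\le6\delta$ for some $y\in Y$. So $C_i$ lies in a ball of radius $1+o(1)$ about the origin.

Let $\bar x\in C_i$. Then $t_i(\bar x)=\theta_i(\bar x)$, so equality holds in (11) at $\bar x$ for some $\beta\in\Delta_i$. By (8) and (12),
$$G(\bar x,t(\bar x))=0\quad\text{and}\quad\partial_t^+G(\bar x,t(\bar x))\cap\Delta_i\ne\emptyset.\tag{13}$$

Suppose a quadratic $\varphi_i$ with Hessian $H\le E_i$ touches $t_i$ locally from above at $\bar x$. Choose $\varphi_j$ for $j\ne i$ as in Part 4. By (12) and (13), $G(x,\varphi(x))$ has a local minimum at $\bar x$. Lemma 4.1 gives $\beta$ and $l$ with
$$\beta_i(A_i-H)+\sum_{j\ne i}\beta_j(A_j-E_j)\le A_l,$$
and $\beta\in\Delta_i$ by (13) and the maximality of $\beta_i$. Since $H\le E_i$, (10) gives $\beta\in\Delta_l$, so $l=i$. Pairing with $P_i$ and using (9), we get
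$$\beta_i\langle P_i,H\rangle\ge\sum_{j\ne i}\beta_j\langle P_i,A_j-E_j-A_i\rangle\ge0.$$
Thus $\operatorname{tr}(E_i^{-1}H)\ge0$. Lemma 3.1 gives $|C_i|\ge|Y|$, and hence $|Y\setminus C_i|\to0$.

For large $\nu$ put $C^\nu:=\bigcap_iC_i$. If $x\in C^\nu$, then by (13) the set $\partial_t^+G(x,t(x))$ contains a point of each $\Delta_i$. These $k+1$ points are the rows of a strictly diagonally dominant matrix, so they are linearly independent. By (6), $\partial_z^+g$ has dimension $k$ at the point $(x,z(x,t(x)))\in W$. As $g-\Lambda\|x\|^2$ is concave, $\partial^+_zg$ is the projection of $\partial^+g$. So this point belongs to $\Sigma_k(g)$. □

**Remark 4.3.** Any number in $[2/3,1)$ may replace $2/3$ in this proof. So the kinks also keep their size: given $\rho>0$, we can arrange for large $\nu$ that $\partial_z^+g_\nu(x,z)$ contains a point within $\rho$ of each $p_i$.

## 5. The Kinks of a Faithful Approximation

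In this section we prove the main theorem and apply it to the function (3).

**Theorem 5.1.** *Let $f$ be a transversal minimum on $\mathbb R^n$, let $U$ be bounded and open, and let $1\le k\le n-1$. Every $\varepsilon$-faithful approximation of $f$ on $U$ is locally para-concave, and*
$$\lim_{\varepsilon\downarrow0}\ \inf\big\{\mathcal H^{n-k}(\Sigma_k(g))\mid g\text{ is an $\varepsilon$-faithful approximation of $f$ on }U\big\}=\mathcal H^{n-k}(R_k(f)\cap U).\tag{14}$$

**Proof.** Para-concavity follows from Lemmas 2.3 and 2.4. The limit exists because the infimum is monotone in $\varepsilon$. Put $m:=n-k$.

*Part 1: the lower bound.* Let $\bar y\in R_k(f)\cap U$, with active functions $u_0,\dots,u_k$. After a rigid motion and the subtraction of an affine function we may assume that
$$\bar y=0,\qquad T_0M_k=\mathbb R^m\times\{0\},\qquad u_i(0)=0,\qquad\sum_i\nabla u_i(0)=0.$$
Then $\nabla u_i(0)=(0,p_i)$, where the $p_i$ span a simplex with barycentre $0$. Let $A_i$ be the restriction of $\nabla^2u_i(0)$ to $\mathbb R^m$.

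Suppose $r_\nu\downarrow0$ and $g_\nu$ is $r_\nu^3$-faithful on $U$. By Taylor's formula, the functions
$$\hat g_\nu(x,z):=r_\nu^{-2}g_\nu(r_\nu x,r_\nu^2z)$$
converge to $f_0$ uniformly on $2W$. Their subhessians have the form $TQT$, where $T=I\oplus r_\nu I$ and $Q$ is a subhessian of $g_\nu$. By Lemma 2.4, $Q\le\nabla^2u_l(y)+r_\nu^3I$ for some $l\in\{0,\dots,k\}$ and some $y=O(r_\nu)$. So $TQT\le(A_l\oplus0)+o(1)I$ uniformly, and Proposition 4.2 applies.

It follows that the orthogonal projection of $\Sigma_k(g_\nu)\cap B_{r_\nu}(0)$ to $\mathbb R^m$ contains $r_\nu x$ for every $x\in C^\nu$ with $\|x\|<1-Rr_\nu$. Therefore
$$\liminf_\nu r_\nu^{-m}\mathcal H^m\big(\Sigma_k(g_\nu)\cap B_{r_\nu}(0)\big)\ge|Y|=\lim_{r\downarrow0}r^{-m}\mathcal H^m\big(M_k\cap\overline B_r(0)\big).$$

Fix $\gamma\in(0,1)$. Since the sequences were arbitrary, for all sufficiently small $r$ every $r^3$-faithful $g$ satisfies
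$$\mathcal H^m\big(\Sigma_k(g)\cap B_r(\bar y)\big)\ge(1-\gamma)\,\mathcal H^m\big(M_k\cap\overline B_r(\bar y)\big).$$
By Vitali's theorem, finitely many disjoint closed balls of this kind cover $R_k(f)\cap U$ up to measure $\gamma$. If $\varepsilon$ is at most the cube of the least radius, then every $\varepsilon$-faithful $g$ satisfies
$$\mathcal H^m(\Sigma_k(g))\ge(1-\gamma)\big(\mathcal H^m(R_k(f)\cap U)-\gamma\big).$$
As $\gamma$ is arbitrary, this proves the lower bound.

*Part 2: the upper bound.* Fix $\varepsilon,\gamma>0$ and put $F:=(M_k\setminus R_k(f))\cap U$. Let $y\in F$. There are $i\in J(y)$ and a convex combination $v$ of the other $k$ active functions such that
$$\nabla^2v(y)<\nabla^2u_i(y)+\tfrac\varepsilon4I\quad\text{on }T_yM_k.$$
As the inequality is strict, we may take all $k$ weights positive. Put $\xi:=(u_j-u_i)_{j\in J(y)\setminus\{i\}}$ and $N:=(\nabla\xi)^t\nabla\xi$, so that $\ker N(y)=T_yM_k$. By Finsler's lemma there is $L>0$ such that
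$$\nabla^2v(x)-LN(x)\le\nabla^2u_i(y)+\tfrac\varepsilon4I\quad\text{and}\quad\nabla^2u_i(x)\le\nabla^2u_i(y)+\tfrac\varepsilon4I\tag{15}$$
for all $x$ near $y$. For such $x$ we may also assume $J(x)\subseteq J(y)$.

Apply Vitali's theorem to closed balls of radius less than $\varepsilon/2$ on which these conditions hold, using only radii whose spheres meet $M_k$ in a null set. We get finitely many disjoint open balls $B_l$, with centres $y_l$ and data $i_l,v_l,\xi_l,N_l,L_l$, that cover $F$ up to measure $\gamma$. Choose smooth $\chi_l:\mathbb R^n\to[0,1]$, positive exactly on $B_l$.

The convex function $\omega(\xi):=\kappa(\|\xi\|^2+\kappa^4)^{1/2}$ satisfies $\|\nabla\omega\|\le\kappa$ and $\nabla^2\omega(0)=\kappa^{-1}I$. Put $\psi:=\sum_l\omega\circ\xi_l$. Fix $\kappa>0$ so small that $\kappa^{-1}>\max_lL_l$ and, on $U$,
$$0\le\psi\le\tfrac\varepsilon2,\qquad\nabla^2\psi\ge\sum_l(\nabla\xi_l)^t\,\nabla^2\omega(\xi_l)\,\nabla\xi_l-\tfrac\varepsilon4I.\tag{16}$$
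For $0<\delta<\varepsilon/2$ and $\tau\in[0,1]$ define
$$w_{l,\tau}:=(1-\tau)u_{i_l}+\tau v_l-\delta\tau(1-\tau)\chi_l,\qquad\tilde f:=\min\big\{f,\min_{l,\tau}w_{l,\tau}\big\},\qquad g:=\tilde f-\psi.$$
Then $|g-f|\le\varepsilon$ on $U$.

We check that $g$ is $\varepsilon$-faithful for small $\delta$. Let $Q\in\mathcal Qg(x)$. If $\tilde f(x)=f(x)$, then $Q+\nabla^2\psi(x)\in\mathcal Qf(x)$ because $\tilde f\le f$. So $Q-\varepsilon I\in\mathcal Qf(x)$ by (16).

If $\tilde f(x)<f(x)$, then some $w_{l,\tau}$ with $x\in B_l$ and $0<\tau<1$ is active. At $x$ we have
$$(1-\tau)(u_{i_l}-f)+\tau(v_l-f)<\delta\tau(1-\tau).$$
Both differences are nonnegative, so both are less than $\delta$. Since the weights of $v_l$ are positive, $\xi_l(x)=O(\delta)$. Hence $\nabla^2\omega(\xi_l(x))\ge L_lI$ for small $\delta$. Lemma 2.4, (15) and (16) now give
$$Q\le\nabla^2u_{i_l}(y_l)+\big(\tfrac\varepsilon2+O(\delta)\big)I,$$
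uniformly in $x$. By transversality there are points $y'$ arbitrarily close to $y_l$ where only $u_{i_l}$ is active. For small $\delta$ we have $Q-\varepsilon I\in\mathcal Qf(y')$ at such a point, as required.

It remains to locate $\Sigma_k(g)=\Sigma_k(\tilde f)\cap U$. If $x\notin B_l$ and $w_{l,\tau}$ is active at $x$, then its gradient is a convex combination of gradients of active functions $u_j$. So $\partial^+\tilde f=\partial^+f$ outside the balls.

If $x\in B_l$, then $w_{l,\tau}(x)$ is strictly convex in $\tau$, so at most one $\tau$ is active. Note that $u_{i_l}=w_{l,0}$. Thus $\partial^+\tilde f(x)$ is the convex hull of at most one $\nabla w_{l,\tau}(x)$ and of the active gradients among the $k$ vectors $\nabla u_j(x)$, $j\in J(y_l)\setminus\{i_l\}$. If all $k$ of these are active, then so is $w_{l,1}=v_l$, whose gradient lies in their convex hull. In every case $\dim\partial^+\tilde f(x)\le k-1$.

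Hence $\Sigma_k(g)\subseteq(\Sigma_k(f)\cap U)\setminus\bigcup_lB_l$, and $\mathcal H^m(\Sigma_k(g))\le\mathcal H^m(R_k(f)\cap U)+\gamma$. □

**Corollary 5.2.** *For $k=1$, the limit (14) is the area of the part of $M_1\cap U$ on which the second fundamental form is indefinite.*

**Proof.** Two forms are a rigid family exactly when their difference is indefinite. On the tangent space of $\{u_0=u_1\}$, the form $\nabla^2(u_0-u_1)$ is a nonzero multiple of the second fundamental form. □

**Corollary 5.3.** *Let $n\ge3$ and let $f$ be given by (3), with pairwise non-parallel unit vectors $a_i\in\mathbb R^2$. Let $g_\nu$ be $\varepsilon_\nu$-faithful approximations of $f$ on a bounded open $U\ni0$, where $\varepsilon_\nu\to0$. Then*
$$\liminf_\nu\mathcal H^{n-k}(\Sigma_k(g_\nu))\ge\mathcal H^{n-k}(\Sigma_k(f)\cap U)>0\quad\text{for all }k=1,\dots,n-2.$$

**Proof.** The $z$-gradients of the $n-1$ quadratics are affinely independent. So $f$ is a transversal minimum, each $M_k$ with $k\le n-2$ meets $U$, and each tangent space of $M_k$ projects onto the $x$-plane. A failure of rigidity would therefore give $\sum_{j\ne i}\beta_ja_ja_j^t\le a_ia_i^t$ on $\mathbb R^2$. This is false on a nonzero vector orthogonal to $a_i$. Hence $R_k(f)=M_k$, and Theorem 5.1 applies. □

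In particular, a restriction such as $I+\mu Q>0$ in (2) cannot be eliminated by choosing another differentiable envelope. For this $f$, any sufficiently close para-concave approximation that merely avoids kinks of order $n-2$ has a subhessian a fixed distance away from the nearby subhessians of $f$.

## 6. The Removal of Kinks of Orders $n-1$ and $n$

Quadratic forms on a line are totally ordered, so $R_{n-1}(f)$ is always empty. In this section we use that fact to remove all kinks of order greater than $n-2$, for an arbitrary continuous function.

Fix a continuous $f:\mathbb R^n\to\mathbb R$ and $\varepsilon>0$. Call a pair $(x,A)\in\mathbb R^n\times\mathcal S(n)$ *admissible* if $A<Q+\varepsilon I$ for some $Q\in\mathcal Qf(y)$ with $\|y-x\|<\varepsilon$. Admissibility is an open condition, and it is preserved when $A$ is decreased.

The next result is a variant of the piecewise smooth approximation theorems of [2, 16]. We prove it in the appendix.

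**Proposition 6.1.** *Let $K$ be a closed ball. There are finitely many quadratics $u_i$ and closed balls $B_i$ covering $K$ such that $w(x):=\min\{u_i(x)\mid x\in B_i\}$ has the following properties:*

1. *$(x,\nabla^2u_i)$ is admissible for all $x\in B_i\cap K$;*
2. *$w<u_i$ on $K\cap\partial B_i$, so that $w$ is continuous on $K$;*
3. *$f<w<f+\varepsilon/2$ on $K$.*

**Theorem 6.2.** *Let $n\ge2$, let $f:\mathbb R^n\to\mathbb R$ be continuous, let $U$ be bounded and open, and let $\varepsilon>0$. Then $f$ has a locally para-concave $\varepsilon$-faithful approximation $g$ on $U$ with $\dim\partial^+g(x)\le n-2$ for all $x\in U$. For $n\ge3$, the number $n-2$ cannot be lowered.*

**Proof.** The last assertion follows from Corollary 5.3. For the first, apply Proposition 6.1 with $\overline U\subseteq\operatorname{int}K$. Its conclusions persist when small constants are added to the $u_i$. By Sard's theorem we may choose these constants so that, wherever several $u_i$ coincide, their gradients are affinely independent.

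For $x\in U$, let $\Delta(x)$ be the set of probability vectors supported on $\{i\mid x\in B_i\}$. For $0<\delta<\varepsilon/2$ define
$$g(x):=\min_{s\in\Delta(x)}\Big\{\sum_is_iu_i(x)+\delta\min\Big\{0,\ \|s\|^2-\frac1{n-1}\Big\}\Big\}.\tag{17}$$
Then $w-\delta\le g\le w$, so $|g-f|\le\varepsilon$.

*Part 1: the minimizers.* Let $J$ be the set of indices with $x\in B_i$ and $u_i(x)=w(x)$. Let $s^*$ be the unique minimizer of $\sum_is_iu_i(x)+\delta\|s\|^2$ over $\Delta(x)$. Its optimality conditions give $u_i(x)\le w(x)+2\delta$ whenever $s_i^*>0$.

A minimizer $s$ in (17) with $\|s\|^2\le1/(n-1)$ must equal $s^*$. Any other minimizer is supported on $J$, and can occur only if $g(x)=w(x)$.

Take $\delta$ so small that $u_i>w+2\delta$ on $K\cap\partial B_i$ for all $i$. Near any $x_0\in U$, all minimizers are then supported on $\{i\mid x_0\in\operatorname{int}B_i\}$. So $g$ is locally a minimum over a fixed simplex, and Lemma 2.4 applies.

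*Part 2: the order of the kinks.* If $g(x)<w(x)$, then $s^*$ is the only minimizer and $\partial^+g(x)$ is a point.

Suppose $g(x)=w(x)$. The uniform probability vector on $J$ has $\|s\|^2=1/\#J$, so $\#J\le n-1$. If $\#J=n-1$, that vector is a minimizer and therefore equals $s^*$. In that case $\partial^+g(x)$ is the convex hull of the $n-1$ gradients indexed by $J$. If $\#J\le n-2$, then $s^*$ adds at most one further gradient. In both cases $\dim\partial^+g(x)\le n-2$.

*Part 3: the subhessians.* It suffices to show that $(x,Q)$ is admissible for every $Q\in\mathcal Qg(x)$. If $g(x)=w(x)$, this follows from $Q\le\nabla^2u_i$ for $i\in J$.

Suppose $g(x)<w(x)$. Then $\|s^*\|^2<1/(n-1)$, so the support $J^*$ of $s^*$ has at least $n$ elements. For $i\in J^*$ let $b_i$ be $\nabla u_i(x)$ minus the mean of these gradients over $J^*$. For small $h$, the weights $s_i^*-\langle b_i,h\rangle/(2\delta)$, $i\in J^*$, are a competitor in (17) at $x+h$. They give a smooth function touching $g$ from above at $x$, and computing its Hessian we find
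$$Q\le\sum_{i\in J^*}s_i^*\nabla^2u_i-\frac1{2\delta}\sum_{i\in J^*}b_ib_i^t.\tag{18}$$

Suppose inadmissible pairs $(x,Q)$ of this kind existed along a sequence $\delta\downarrow0$. We may assume that $J^*$ is fixed, $x\to\bar x$ and $s^*\to\bar s$. Then $\bar x\in B_i\cap K$ and $u_i(\bar x)=w(\bar x)$ for all $i\in J^*$. By affine independence, the orthogonal complement of the limiting vectors $b_i$ has dimension at most one. On that complement, $\sum_i\bar s_i\nabla^2u_i\le\nabla^2u_j$ for some $j\in J^*$.

By Finsler's lemma, for each $\gamma>0$ the right side of (18) is eventually at most $\nabla^2u_j+\gamma I$. Since $(\bar x,\nabla^2u_j)$ is admissible, $(x,Q)$ is eventually admissible too, a contradiction. So $g$ is $\varepsilon$-faithful for small $\delta$. □

## 7. Appendix

**Proof of Lemma 2.3.** We may take $B=0$. Suppose $g$ is not concave. After an affine change of variables and the subtraction of an affine function, $g$ vanishes at $(\pm1,0)\in\mathbb R\times\mathbb R^{n-1}$ and is negative somewhere between these points. For small $\gamma>0$, the function $g+\gamma(1-x_1^2)$ has the same properties.

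Minimize $g(x_1,x')+\gamma(1-x_1^2)+L\|x'\|^2$ over a thin closed cylinder about this segment. By lower semi-continuity, the minimum is attained at an interior point when $L$ is large. There $g$ has a subhessian with $Q_{11}=2\gamma>0$, a contradiction. □

The remaining proof is Perron's method. We use the following consequence of [3, Theorem 3.2]. Let $v$ be upper semi-continuous and $f$ continuous, and let $v(x)-f(y)-\frac\alpha2\|x-y\|^2$ have a local maximum at $(\hat x,\hat y)$. Then there are matrices $X\le X'$ such that $X$ is a limit of superhessians of $v$ at points $x_j\to\hat x$ with $v(x_j)\to v(\hat x)$, and $X'$ is a limit of subhessians of $f$ at points tending to $\hat y$.

**Proof of Proposition 6.1.** We may assume $K$ is centred at $0$. Let $\mathcal W$ be the set of functions $w$ of the stated form that satisfy properties 1 and 2 and $w>f$ on $K$. It is closed under finite minima. Put $v:=\inf\mathcal W$. By compactness it suffices to prove that $v=f$.

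The points where $f$ has a subhessian are dense. So there is $L$ such that $(x,-LI)$ is admissible for all $x\in K$. For $x_0\in\partial K$ and $x\in K$ we have $\langle x_0,x_0-x\rangle\ge\frac12\|x-x_0\|^2$. Hence, for each $\gamma>0$ and all large $L'$, the quadratic
$$f(x_0)+\gamma+L'\langle x_0,x_0-x\rangle-\tfrac L2\|x-x_0\|^2,$$
taken on a ball containing $K$ in its interior, belongs to $\mathcal W$. Thus $v$ is finite and upper semi-continuous, and $v=f$ on $\partial K$.

Suppose $\max_K(v-f)>0$, and maximize $v(x)-f(y)-\frac\alpha2\|x-y\|^2$ over $K\times K$. For large $\alpha$, the points $\hat x,\hat y$ of a maximizer are interior, $\|\hat x-\hat y\|<\varepsilon$, and $v(\hat x)>f(\hat x)$. The result quoted above gives an interior point $x'$ with $v(x')>f(x')$ and a superhessian $A$ of $v$ at $x'$ such that $(x',A)$ is admissible.

Increasing $A$ slightly, we obtain a quadratic $u$ with $u(x')=v(x')$ and a small closed ball $B\subseteq K$ about $x'$ on which $u>f$ and $(x,\nabla^2u)$ is admissible, with $u>v$ on $\partial B$. By compactness, some $w\in\mathcal W$ satisfies $w<u$ on $\partial B$. For small $\kappa>0$, adjoining the pair $(u-\kappa,B)$ to those defining $w$ gives a member of $\mathcal W$ whose value at $x'$ is less than $v(x')$. This contradicts the definition of $v$. □

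## References

[1] G. Alberti, L. Ambrosio, P. Cannarsa: On the singularities of convex functions, Manuscripta Math. 76 (1992) 421–435.

[2] L. Bungart: Piecewise smooth approximations to $q$-plurisubharmonic functions, Pacific J. Math. 142 (1990) 227–244.

[3] M. G. Crandall, H. Ishii, P.-L. Lions: User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992) 1–67.

[4] K. Diederich, J. E. Fornæss: Smoothing $q$-convex functions and vanishing theorems, Invent. Math. 82 (1985) 291–305.

[5] A. Eberhard, R. Sivakumaran, R. Wenczel: On the variational behaviour of the subhessians of the Lasry-Lions envelope, J. Convex Anal. 13 (2006) 647–685.

[6] L. C. Evans, R. F. Gariepy: Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton (1992).

[7] Z. Fan: Geometric regularity for semi-convex viscosity solutions to the special Lagrangian equation, arXiv:2609.07458 (2026).

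[8] F. R. Harvey, H. B. Lawson: The restriction theorem for fully nonlinear subequations, Ann. Inst. Fourier 64 (2014) 217–265.

[9] F. R. Harvey, H. B. Lawson, S. Pliś: The Richberg technique for subsolutions, Comm. Anal. Geom. 28 (2020) 1787–1806.

[10] K. Kunisch, D. Vásquez-Varas: Structure preserving approximation of semiconcave functions, arXiv:2602.07770 (2026).

[11] J.-M. Lasry, P.-L. Lions: A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986) 257–266.

[12] C. Mooney, O. Savin: Non $C^1$ solutions to the special Lagrangian equation, arXiv:2303.14282 (2023).

[13] C. Mooney, R. Shankar: Semi-convex viscosity solutions of the special Lagrangian equation, arXiv:2510.17202 (2025).

[14] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[15] O. Savin: Small perturbation solutions for elliptic equations, Comm. Partial Differential Equations 32 (2007) 557–578.

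[16] Z. Słodkowski: Pseudoconvex classes of functions. II. Affine pseudoconvex classes on $\mathbb R^N$, Pacific J. Math. 141 (1990) 125–163.
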